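# Finite-time consensus under non-monotone protocols: a sharp criterion that depends on the number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a feedback that stabilizes one integrator in finite time also brings a network of integrators to consensus in finite time. For the protocol $\dot x_i=f_i(\sum_j a_{ij}(x_j-x_i))$ the answer is negative, even for four identical agents on an undirected path. We then find the correct criterion for sign-preserving functions that are locally Hölder of exponent $\theta\in(0,1)$. In this class, integrability of $|f_i|^{-p}$ near zero guarantees finite-time consensus on all fixed $n$-agent networks with a spanning tree if and only if $p\ge\frac{n-2+\theta}{(n-1)\theta}$. The exact exponent is also obtained for the class of strongly connected $n$-agent networks, and for each network with a single leader. Consequently, for every $n\ge2$ there is one odd function that succeeds on all networks with a spanning tree and at most $n$ agents, but fails on such a network with $n+1$ agents.

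## 1. Introduction

In a consensus problem, agents use the relative states of their neighbors to settle on a common value. Linear protocols do so only asymptotically [1], and exact agreement calls for a nonlinear design. A common recipe starts from a finite-time stable scalar equation $\dot z=-f(z)$ and lets each agent apply $f$ to its aggregated disagreement. The scalar part is well understood: a continuous sign-preserving $f$ gives finite-time stability exactly when $1/|f|$ is integrable near zero [2, 3].

We recall what is known about the network part. Discontinuous gradient flows are introduced in [4], and homogeneous systems are treated in [5]. Fractional powers with agent-dependent exponents are shown in [6] to succeed on every digraph with a spanning tree. Shang [7] extends this to increasing functions with $f_i(z)^2\ge\beta(\int_0^zf_i)^\alpha$, where $0<\alpha<1$. In [8], finite-time stability is transferred from the scalar equation to the network under homogeneity assumptions. Mixtures of signum and Lipschitz agents on undirected graphs are characterized in [9]. For asymptotic consensus, continuity and preservation of sign are enough [10].

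Monotonicity is thus unnecessary for asymptotic consensus. It is not necessary for finite-time consensus either. Indeed, the second example of [7], although presented as increasing, contains the branch $-z^c\ln z$, which decreases on $(e^{-1/c},e^{-1})$. This suggests the question of the present note: *if monotonicity is dropped, does the scalar test still certify the network, and if not, what should replace it?*

We show that the scalar test is valid on acyclic networks with a spanning tree and on strongly connected networks of at most three agents, at least for Hölder functions, but fails in general. For sign-preserving $\theta$-Hölder functions, it suffices to have $1/f_i\in L^{p_m}$ near zero, where
$$p_m=\frac{m-1+\theta}{m\theta}$$
and $m$ is read off from the sizes of the strongly connected components. For each $m$ this exponent is optimal. The obstruction is that $m$ agents can hold back and reset one another like the wheels of an odometer. To our knowledge, neither the failure nor the threshold has been observed before.

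Three ingredients are borrowed. Our Lyapunov functions are one-sided, truncated versions of the one in [6, 7], and similar functionals are used for forward-backward diffusion [11]. The covering of their near-critical values follows the idea of the quantitative Sard theorem [12]. Sums of Cantor sets are a classical source of counterexamples to Sard's theorem [13]. The main new step is to force a trajectory to run through such a sum.

Section 2 sets up the problem. Section 3 states the results and proves sufficiency. Section 4 constructs the examples that prove optimality, and Section 5 concludes.

## 2. Problem formulation

Let $\mathcal G$ be a weighted digraph on $\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is an arc from $j$ to $i$, and $j$ is a *parent* of $i$. The Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

Suppose that $\mathcal G$ has a spanning tree. Then exactly one strongly connected component receives no arc from outside. We call it the *root component*, and its vertices *leaders*. The others are *follower components*. If the root component has $n_0$ vertices and the follower components have $n_1,\dots,n_r$ vertices, put
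$$m(\mathcal G)=\max\{\lfloor n_0/2\rfloor,n_1,\dots,n_r\}.$$
Thus $1\le m(\mathcal G)\le n-1$.

The agents obey
$$\dot x_i=f_i(y_i),\qquad y_i=\sum_{j=1}^na_{ij}(x_j-x_i).\tag{1}$$
We say that (1) *reaches finite-time consensus* if every solution equals a constant multiple of $\mathbf 1=(1,\dots,1)^T$ from some time on. Fix $\theta\in(0,1)$ and $p>0$, and consider the following assumptions.

**(B1)** Each $f_i$ is continuous, and $zf_i(z)>0$ for $z\ne0$.

**(B2)** Each $f_i$ is locally Hölder continuous with exponent $\theta$.

**(B3)** $\int_{-1}^1|f_i(z)|^{-p}\,dz<\infty$ for each $i$.

We also use a finer scale than (B3). Writing $|\cdot|$ for the Lebesgue measure of a set, let
$$\mu(\sigma)=\max_i\big|\{z\in[-1,1]:|f_i(z)|\le\sigma\}\big|,\qquad J_m(q)=\sum_{l\ge0}\big(2^{lp_m}\mu(2^{-l})\big)^q.$$
By the layer-cake formula, (B3) with $p=p_m$ is equivalent to $J_m(1)<\infty$. The condition $J_m(q)<\infty$ becomes weaker as $q$ grows.

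**Remark 1.** *The scalar test is (B3) with $p=1$. Since (B1) and (B2) give $|f_i(z)|\le C|z|^\theta$ near zero, the three assumptions are compatible exactly when $p<1/\theta$. The exponents $1=p_1<p_2<\cdots$ increase to $1/\theta$.*

## 3. Convergence analysis

We begin with two lemmas. The first collects standard facts.

**Lemma 1** (see [6, 10]). *(i) Under (B1), solutions of (1) exist on $[0,\infty)$, $\max_ix_i$ is non-increasing, and $\min_ix_i$ is non-decreasing.*

*(ii) The Laplacian $L$ of a strongly connected graph has kernel $\operatorname{span}\{\mathbf 1\}$, and there is a positive vector $\omega$ with $\omega^TL=0$ and $\sum_i\omega_i=1$. If $b\ge0$ and $b\ne0$, then $L+\operatorname{diag}(b)$ is irreducibly diagonally dominant, hence invertible.*

Let $S$ be a strongly connected component whose outside parents, if any, rest at a common value. Put $v_i=f_i(y_i)$ and $b_i=\sum_{j\notin S}a_{ij}$. Then $y=(y_i)_{i\in S}$ satisfies
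$$\dot y_i=\sum_{j\in S}a_{ij}(v_j-v_i)-b_iv_i,\qquad i\in S.\tag{2}$$
Let $\omega$ be the vector of Lemma 1 for the subgraph induced by $S$. For a follower component, $b\neq0$. For the root component, $b=0$ and $\omega^Ty=0$.

**Lemma 2.** *Assume (B1). For $0<\sigma\le\infty$, let $\eta(v)=\min\{\max\{v,0\},\sigma\}$ and*
$$V_\sigma=\sum_{i\in S}\omega_i\int_0^{y_i}\eta(f_i(z))\,dz.$$
*There is $\gamma>0$, depending only on $\mathcal G$, such that $\dot V_\sigma\le-\gamma\max_i\eta(v_i)^2$ along (2).*

**Proof.** Let $\Phi'=\eta$ and $\eta_i=\eta(v_i)$. Since $0\le\eta'\le1$ almost everywhere,
$$\eta_i(v_j-v_i)\le\Phi(v_j)-\Phi(v_i)-\tfrac12(\eta_j-\eta_i)^2.$$
Multiply by $\omega_ia_{ij}$ and sum. The terms containing $\Phi$ cancel by the choice of $\omega$. As $\eta_iv_i\ge\eta_i^2$, we get
$$-\dot V_\sigma\ge\tfrac12\sum_{i,j\in S}\omega_ia_{ij}(\eta_j-\eta_i)^2+\sum_{i\in S}\omega_ib_i\eta_i^2.$$
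If $b\ne0$, this quadratic form is positive definite. If $b=0$, it vanishes only on constant vectors, while $\omega^Ty=0$ forces some $\eta_i$ to be zero. Compactness gives $\gamma$ in both cases. $\Box$

The lemma also applies to $-y$ with the functions $-f_i(-z)$. Hence each of the conditions $y\le0$, $y\ge0$ and $y=0$ persists once it holds.

Our main results are the next two theorems.

**Theorem 1.** *Let $\mathcal G$ have a spanning tree, and let $m\ge m(\mathcal G)$ be an integer. If (B1) and (B2) hold and $J_m(m)<\infty$, then (1) reaches finite-time consensus. In particular, (B1)–(B3) with $p\ge p_m$ suffice.*

**Proof.** The proof has three steps.

*Step 1. Reduction to one component.* Order the components so that arcs between them point forward. It suffices to show that $y$ in (2) vanishes at some finite time. Indeed, it then remains zero. By Lemma 1, the agents of $S$ then rest at a common value, which for a follower component is the value of its outside parents. Induction over the components completes the reduction.

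*Step 2. Time spent at a given speed.* Write $F_i(z)=\int_0^zf_i$ and
$$V=V_\infty=\sum_{i:\,y_i>0}\omega_iF_i(y_i).$$
Let $E$ be the set of times at which at least one and at most $m$ of the $y_i$ are positive. Put
$$E_\sigma=\{t\in E:\ \sigma/2<\max_iv_i(t)\le\sigma\}.$$

By Lemma 1, $|y_i|\le R$ for some $R$. For small $\sigma$, the set $A_i=\{z\in[0,R]:f_i(z)\le\sigma\}$ lies in $[0,1/2]$. Divide $[0,\infty)$ into intervals of length $w=\sigma^{1/\theta}\le1/2$. By (B2), we have $f_i\le M\sigma$ on every interval that meets $A_i$, where $M$ is a fixed power of two. There are therefore at most $Q=\mu(M\sigma)/w$ such intervals, and $F_i$ varies by at most $M\sigma w$ on each. Note that $Q\ge1$, since $0\in A_i$.

For $t\in E_\sigma$, record which coordinates are positive and which intervals contain them. There are at most $2^nQ^m$ possible records. Each confines $V(t)$ to an interval of length $M\sigma w$. Since $V$ is non-increasing at all times and $-\dot V\ge\gamma\sigma^2/4$ on $E_\sigma$,
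$$\frac{\gamma\sigma^2}{4}|E_\sigma|\le2^nQ^mM\sigma w.$$
Using $mp_m=1+(m-1)/\theta$, we obtain
$$|E_\sigma|\le C\big(\sigma^{-p_m}\mu(M\sigma)\big)^m.$$
These bounds are summable over small dyadic $\sigma$, because $J_m(m)<\infty$. For fixed $\sigma_0>0$, the times with $\max_iv_i>\sigma_0$ have finite measure by Lemma 2. Hence $|E|<\infty$.

*Step 3. The two signs.* The same argument applies to negative coordinates. Suppose $y(t)\ne0$. In a follower component, some sign occurs, and it occurs at most $|S|\le m$ times. In the root component, both signs occur because $\omega^Ty=0$, and one of them occurs at most $\lfloor n_0/2\rfloor\le m$ times. Thus $\{t:y(t)\ne0\}$ has finite measure, and $y$ vanishes at some finite time. $\Box$

**Theorem 2.** *Let $m\ge2$ and $0<\theta<1$. In each case below there are odd functions $f_i$ which satisfy (B1), (B2), (B3) for all $p<p_m$, and $J_m(q)<\infty$ for all $q>m$, but for which (1) does not reach finite-time consensus.*

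*(i) $\mathcal G$ is any given graph with a spanning tree and a follower component of size $m$.*

*(ii) $\mathcal G$ is the undirected path with unit weights on $2m$ or $2m+1$ vertices.*

*(iii) All $f_i$ are required to be equal, and $\mathcal G$ is a suitable single-leader graph on $m+1$ vertices, or a suitable strongly connected graph on $2m$ or $2m+1$ vertices. For $m=2$, the graph on four vertices is the path in (ii).*

The proof is given in Section 4. Together the theorems yield exact thresholds.

**Corollary 1.** *Let $n\ge2$ and $0<\theta<1$. Assumptions (B1)–(B3) guarantee finite-time consensus*

*(a) on all $n$-vertex graphs with a spanning tree if and only if $p\ge p_{n-1}$;*

*(b) on all strongly connected $n$-vertex graphs if and only if $p\ge p_{\lfloor n/2\rfloor}$;*

*(c) on a given graph $\mathcal G$ with a spanning tree and one leader if and only if $p\ge p_{m(\mathcal G)}$.*

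*The thresholds in (a) and (b) are unchanged if all agents use the same odd function. Moreover, some odd $\theta$-Hölder function, used by all agents, succeeds on every graph with a spanning tree and at most $n$ vertices, and fails on such a graph with $n+1$ vertices.*

**Proof.** Sufficiency is Theorem 1. Necessity is Theorem 2 when the index of the threshold is at least two. When it is one, use $f_i(z)=z$, which satisfies (B3) for all $p<1$. For the last assertion take $m=n$ in Theorem 2(iii), and note that $p_{n-1}<p_n$. $\Box$

The dependence on the network disappears when the functions have a suitable monotone minorant.

**Proposition 1.** *Assume (B1), and let $|f_i(z)|\ge\phi(|z|)$ for $0<|z|\le1$, where $\phi$ is positive and non-decreasing and $\int_0^1dz/\phi(z)<\infty$. Then (1) reaches finite-time consensus on every graph with a spanning tree.*

**Proof.** Consider (2). After extending $\phi$ by a constant and multiplying it by a small factor, we may assume that the bound holds on the whole range of the solution. By Lemma 2,
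$$P=\sum_i\omega_i\max\{y_i,0\}=\lim_{\sigma\downarrow0}V_\sigma/\sigma$$
is non-increasing. While $r<P\le2r$, some $y_i$ exceeds $r$. With $\sigma=\phi(r)$ we then have $V_\sigma\le2r\sigma$ and $\dot V_\sigma\le-\gamma\sigma^2$. This stage therefore lasts at most $2r/(\gamma\phi(r))$. Summing over dyadic $r$ shows that $P$ vanishes in finite time. The negative part is treated in the same way, and Step 1 of Theorem 1 finishes the proof. $\Box$

**Remark 2.** *Integrating the inequality assumed in [7] gives $|f_i(z)|\ge C|z|^{\alpha/(2-\alpha)}$ near zero, with $C>0$. Proposition 1 therefore contains the theorem of [7]. It also covers the non-monotone example of that paper.*

## 4. Examples

We construct two protocols that prove Theorem 2. Both are obtained by cutting narrow dips into the graph of $z^\theta$.

The positions of the dips are written in digits, which are dealt to the agents in turn. An agent descending toward its next dip pushes the others upward and resets all finer digits. It cannot cross that dip until the finer digits have run down again.

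### Example 1: an arbitrary follower component

Consider (2) with $S=\{1,\dots,m\}$, $m\ge2$ and $b\ne0$. Let $a$ be the least positive weight inside $S$, and put
$$h=\max_i\Big(b_i+\sum_{j\in S}a_{ij}\Big),\qquad\kappa=\frac12\Big(\frac a{2h}\Big)^{1/\theta}.$$
For an integer $K\ge2$, let $\lambda=K^{-1/(1-\theta)}$. Then $K\lambda^{1-\theta}=1$, and $K\lambda\to0$ as $K\to\infty$. Fix $K$ so large that
$$(4K\lambda\kappa^{-m})^{1-\theta}\le\frac a{16hm}.\tag{3}$$
In particular, $4K\lambda\kappa^{-m}\le1/32$.

A *block* of size $\ell_0\le1$ has the parameters
$$N=m+\lceil\ell_0^{\theta-1}\rceil,\qquad\ell_k=\lambda^k\ell_0\quad(k\ge0),\qquad\varepsilon_k=\kappa^{m(N+1-k)}\ell_{N+1}\quad(0\le k\le N).$$
Thus $\varepsilon_k=\kappa^m\varepsilon_{k+1}$, and
$$\sum_{l>k}K\ell_l\le2K\ell_{k+1}\le\ell_k/64.\tag{4}$$

Let $j(l)\in S$ be congruent to $l$ modulo $m$, and let $e_1,\dots,e_m$ be the coordinate vectors. A *corner of depth* $k\in\{0,\dots,N\}$ is a vector
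$$c=\sum_{l=1}^kd_l\ell_le_{j(l)},\qquad d_l\in\{1,\dots,K\}.$$
For $k\ge1$, its coordinate $c_{j(k)}$ is called a *dip of rank $k$* of agent $j(k)$. By (4), a dip determines its digits and its rank. We attach to a dip $\zeta$ of rank $k$ the number $\varepsilon(\zeta)=\varepsilon_k$. The dips of agent $i$ lie in $[\ell_i,2K\ell_i]$ and have rank at least $i$.

Take an infinite sequence of blocks. The first has size $1$, and the successor of each block has size $\varepsilon_0/2$. Let $Z_i$ be the set of dips of agent $i$ in all blocks, and define
$$g_i(z)=\min\Big\{z,\ \inf_{\zeta\in Z_i}\max\{|z-\zeta|,\varepsilon(\zeta)\}\Big\}\quad(z\ge0),\qquad f_i(z)=\operatorname{sign}(z)\,g_i(|z|)^\theta.\tag{5}$$

**Claim 1.** *The functions (5) satisfy (B1), (B2), (B3) for all $p<p_m$, and $J_m(q)<\infty$ for all $q>m$.*

**Proof.** Each $g_i$ is 1-Lipschitz. It is positive on $(0,\infty)$ because $Z_i$ accumulates only at zero. This gives (B1) and (B2).

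Put $\delta=(1-\theta)/m$ and $u=\sigma^{1/\theta}\le1$, so that $\sigma^{p_m}=u^{1-\delta}$. The set $\{g_i\le u\}$ is covered by $[0,2u]$ and the $u$-neighborhoods of the dips in blocks with $\ell_0>u$.

In such a block, let $k$ be the least index with $\ell_k\le\max\{u,\ell_N\}$. By (4), each dip of agent $i$ is within $u$ of zero or of one of its dips of rank at most $k$. The number of these points is at most $CK^{k/m}=C(\ell_0/\ell_k)^\delta$. Since $\ell_k\ge\lambda\max\{u,\ell_N\}$, we get
$$\sigma^{-p_m}\mu(\sigma)\le4u^\delta+C\sum_{\text{blocks with }\ell_0>u}\ell_0^\delta\min\{1,u/\ell_N\}^\delta.$$
The sizes of the blocks decrease at least geometrically. The right side is therefore bounded, which gives (B3) for $p<p_m$.

Along $\sigma=2^{-l}$, the term belonging to one block has $l^q$-norm at most
$$C\ell_0^\delta N^{1/q}\le C'\ell_0^{(1-\theta)(1/m-1/q)}.$$
For $q>m$ these norms are summable over the blocks. $\Box$

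We turn to the dynamics. Fix a block and a corner $c$ of depth $k$. Let $\rho_i\le k$ be the rank of $c_i$, with $\rho_i=0$ if $c_i=0$, and set
$$B(c)=\prod_{i=1}^m[c_i,\ c_i+\ell_{\rho_i}/2].$$
A *passage at $c$* is a time interval $[s,t]$ during which a solution of (2) stays in $B(c)$ and, for some $j$,
$$y_j(s)=c_j+\ell_k/2,\qquad y_j(t)=c_j.$$

By (4), a dip of agent $i$ in $(c_i,c_i+\ell_{\rho_i})$ is of one of two kinds. It may extend the digits of $c_i$, in which case it has rank greater than $k$ and is within $2K\ell_{k+1}$ of $c_i$. Otherwise $c_i=0$ and the dip belongs to a later block, so it is at most $\varepsilon_0/2$. Consequently, for $k<N$ and $0\le u\le\ell_{\rho_i}/2$,
$$g_i(c_i+u)\le\max\{u,\varepsilon_k\},\tag{6}$$
$$g_i(c_i+u)\ge u/2\quad\text{if }u\ge4K\ell_{k+1},\tag{7}$$
$$g_i(c_i+u)\ge\min\{u/2,\varepsilon_{k+1}\}\quad\text{if }u\ge\varepsilon_0.\tag{8}$$
Also, if $y\ge0$, $w>0$ and $l\in S$ is a parent of $i$, then
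$$g_l(y_l)\ge w/2,\ \ g_i(y_i)\le\kappa w\quad\Longrightarrow\quad\dot y_i\ge a(w/2)^\theta-h(\kappa w)^\theta\ge aw^\theta/4.\tag{9}$$

**Claim 2.** *A passage at a corner of depth $k$ lasts at least $(N-k)\ell_k^{1-\theta}/(4h)$.*

**Proof.** We use downward induction on $k$. The case $k=N$ is trivial. Let $k<N$, and put $u=y-c$, $\tau=\ell_k^{1-\theta}/(4h)$ and $s'=s+\tau$. Distances between agents are lengths of shortest directed paths in $S$, so they are at most $m-1$.

*Step 1. All finer digits are reset.* By (6), $\dot u_j\ge-h\ell_k^\theta$ whenever $u_j\le\ell_k/2$. Hence $s'<t$, and $u_j\ge\ell_k/4$ on $[s,s']$.

Put $w_r=4K\ell_{k+1}\kappa^{r-m}$. We show that an agent $i$ at distance $r$ from $j$ satisfies $u_i\ge w_r$ on $[s+r\tau/m,s']$. For $r=0$ this follows from $w_0\le\ell_k/4$.

For $r\ge1$, choose a parent $l$ of $i$ at distance $r-1$. By induction and (7), $g_l(y_l)\ge w_{r-1}/2$ on $[s+(r-1)\tau/m,s']$. On this interval, (6) and (9) give $\dot u_i\ge aw_{r-1}^\theta/4$ whenever $u_i\le w_r$. Thus $u_i$ reaches $w_r$ within time $4w_0^{1-\theta}/a$, and does not fall below it again before $s'$. By (3), this time is at most $\tau/m$. We conclude that
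$$u_i(s')\ge4K\ell_{k+1}\quad\text{for all }i.\tag{10}$$

*Step 2. The next digit must run down.* Let $j'=j(k+1)$. We show that $u_{j'}$ reaches $\ell_{k+1}$ during $[s',t]$. Suppose instead that $u_{j'}>\ell_{k+1}$ throughout.

Put $\xi_r=\kappa^r\varepsilon_{k+1}$, so that $\xi_r\ge\varepsilon_k$ for $r<m$. We assert that every agent $i$ at distance $r$ from $j'$ satisfies $u_i>\xi_r$ on $[s',t]$. This holds at $s'$ by (10), and it holds throughout for $j'$. At a first failure, $u_i=\xi_r$ and $\dot u_i\le0$ for some $i$ with $r\ge1$. A parent $l$ of $i$ then has $u_l\ge\xi_{r-1}$. By (8) and (6),
$$g_l(y_l)\ge\xi_{r-1}/2,\qquad g_i(y_i)\le\kappa\xi_{r-1}.$$
So (9) gives $\dot u_i>0$, which proves the assertion. But the assertion contradicts $u_j(t)=0$.

*Step 3. Counting.* By Steps 1 and 2, $u_{j'}$ descends from at least $4K\ell_{k+1}$ to $\ell_{k+1}$ during $[s',t]$. For $d=1,\dots,K$, let $t_d$ be the first time after $s'$ with $u_{j'}=d\ell_{k+1}$. Let $s_d$ be the last earlier time with $u_{j'}=(d+\frac12)\ell_{k+1}$.

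The intervals $[s_d,t_d]\subset[s',t]$ are disjoint, and they are passages at the corners $c+d\ell_{k+1}e_{j'}$. By induction and $K\lambda^{1-\theta}=1$,
$$t-s\ge\tau+K(N-k-1)\lambda^{1-\theta}\tau=(N-k)\tau.\qquad\Box$$

**Claim 3.** *Under protocol (5), no solution of (2) with $y(0)\ge0$ and $y(0)\ne0$ reaches zero.*

**Proof.** By Lemma 2, $y\ge0$ at all times. Suppose that $y$ first vanishes at $T<\infty$. For each sufficiently late block, let $s$ be the last time before $T$ with $\max_iy_i=\ell_0/2$. Then $[s,T]$ is a passage at the corner $0$, so
$$T-s\ge N\ell_0^{1-\theta}/(4h)\ge1/(4h).$$
However, $s\to T$ as $\ell_0\to0$, a contradiction. $\Box$

### Example 2: identical agents

Take the following instance of (2), in which $b=2(m-1)e_m$, $a=1$ and $h=3(m-1)$:
$$\dot y_i=v_{i+1}-v_i\quad(i<m),\qquad\dot y_m=\sum_{l<m}v_l-3(m-1)v_m.\tag{11}$$
Construct $g_1,\dots,g_m$ for this system as in Example 1, and give every agent the function
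$$f(z)=\operatorname{sign}(z)\,g(|z|)^\theta,\qquad g=\min_ig_i.\tag{12}$$
The function $g$ is 1-Lipschitz, and its sublevel sets are the unions of those of the $g_i$. So Claim 1 holds for $f$.

Every agent now meets the dips of all agents. We show that the network sorts the agents into their own ranges.

**Claim 4.** *Under protocol (12), no solution of (11) with $y(0)\ge0$ and $y(0)\ne0$ reaches zero.*

**Proof.** Fix a block. For $0\le k\le m$, put
$$c^k=(\ell_1,\dots,\ell_k,0,\dots,0),\qquad B^k=\prod_{i\le k}[\ell_i,3\ell_i/2]\times[0,\ell_k/2]^{m-k}.$$
A *sorted passage of depth $k$* is defined like a passage at $c^k$, with $B^k$ in place of $B(c^k)$ and with protocol (12).

By (4), $g=g_i$ on $[\ell_i,3\ell_i/2]$. Every dip in $(0,\ell_k)$, $k<m$, either belongs to a later block, or has rank greater than $k$ and is at most $2K\ell_{k+1}$. Hence (6)–(8) hold for $g$ on the sides of $B^k$. Steps 1 and 2 of Claim 2 use only (6)–(9), so they apply to sorted passages.

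We show that, for $1\le k\le m$, a sorted passage $[s,t]$ of depth $k-1$ contains one of depth $k$. Those two steps give a time $s'$ with $y_i(s')\ge4K\ell_k$ for all $i\ge k$. They also give a later interval $[s_1,t_1]\subset[s',t]$ on which $y_k$ goes from $3\ell_k/2$ to $\ell_k$ while staying between these values. It remains to prove that $y_i\le\ell_k/2$ on $[s_1,t_1]$ for $i>k$. We may assume $k<m$.

*Step 1. The later agents have already descended.* Since $2\ell_k$ is a dip of rank $k$, we have $g\le\varepsilon_k$ on $I=[2\ell_k,2\ell_k+\varepsilon_k]$. There is $\tau_k\in(s',s_1)$ with $y_k(\tau_k)\in I$ and $\dot y_k(\tau_k)<0$.

Suppose that $y_i(\tau_i)\in I$ and $\dot y_i(\tau_i)<0$, where $k\le i<m$. Then (11) gives $g(y_{i+1}(\tau_i))<\varepsilon_k$. By (8) at depth $k-1$,
$$y_{i+1}(\tau_i)<2\varepsilon_k.\tag{13}$$
Thus $y_{i+1}$ has crossed $I$ since $s'$, and there is $\tau_{i+1}\in(s',\tau_i)$ at which it lies in $I$ with negative derivative. We obtain times $s'<\tau_m<\dots<\tau_k<s_1$.

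*Step 2. All agents are slow after $\tau_m$.* Let $G=\max_lg(y_l)$. The last equation of (11) gives
$$G(\tau_m)\le h^{1/\theta}\varepsilon_k\le\varepsilon_k/\kappa<\ell_k.$$
On each side of $B^{k-1}$, we have $g\le\ell_k$ up to the highest dip $\zeta$ in that side, and $g(z)=z-\zeta$ wherever $g(z)>\ell_k$. By (11), an agent attaining $G$ has $\dot y_l\le0$. So the upper right derivative of $G$ is non-positive whenever $G>\ell_k$. It follows that $G\le\ell_k$ on $[\tau_m,t]$.

*Step 3. The later agents cannot return.* Let $\zeta^*\le\ell_k/64$ be the highest dip below $\ell_k$, and put $z^*=\zeta^*+\ell_k/3<\ell_k/2$. Then $g\le\ell_k/3$ on $[0,z^*]$, and $g\ge\ell_k/3$ on $[z^*,\ell_k/2]$.

By Step 2, whenever $y_m\in[z^*,\ell_k/2]$ during $[\tau_m,t]$,
$$\dot y_m\le(m-1)\ell_k^\theta(1-3^{1-\theta})<0.$$
With (13), this gives $y_m\le z^*$ on $[\tau_{m-1},t]$.

Now let $k<i<m$, and suppose that $y_{i+1}\le z^*$ on $[\tau_i,t]$. On that interval, $\dot y_i\le0$ whenever $y_i\in[z^*,\ell_k/2]$. By (13), $y_i\le z^*$ on $[\tau_{i-1},t]$. Downward induction gives $y_i\le z^*$ on $[\tau_k,t]$ for all $i>k$. Thus $[s_1,t_1]$ is a sorted passage of depth $k$.

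*Step 4. Conclusion.* Suppose that $y$ reaches zero. As in Claim 3, late blocks yield sorted passages of depth $0$ whose durations tend to zero. Each contains a sorted passage of depth $m$. On $B^m=B(c^m)$, protocols (5) and (12) coincide. By Claim 2, that passage lasts at least
$$(N-m)\ell_m^{1-\theta}/(4h)\ge K^{-m}/(4h),$$
a contradiction. $\Box$

**Proof of Theorem 2.** For (i), give the follower component $S$ the functions of Example 1, and give all other agents $f_1$. Start the agents of $S$ at $-1$ and all others at $0$. The agents upstream of $S$ form an autonomous subsystem, which stays at $0$ by Lemma 1. Hence (2) holds with $y(0)=b$, and Claims 1 and 3 apply.

Attaching one leader to agent $m$ of (11) with weight $2(m-1)$, and using Claim 4, gives the graph on $m+1$ vertices in (iii).

The remaining graphs are obtained by reflection. Suppose $b=\beta e_m$, and take two copies of $S$ carrying the same odd functions. Either join the two copies of vertex $m$ by an undirected edge of weight $\beta/2$, or join both to a new vertex by undirected edges of weight $\beta$. The new vertex uses the function of agent $1$.

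Place the above solution on the first copy, its negative on the second, and zero on the new vertex. By oddness this solves (1) on a strongly connected graph with $2m$ or $2m+1$ vertices, and it never reaches consensus.

Taking $S$ to be a path with unit weights, with $\beta=2$ and $\beta=1$ respectively, proves (ii). Taking (11) with protocol (12) proves (iii). For $m=2$, the first reflection of (11) is the path on four vertices with unit weights. $\Box$

**Remark 3.** *The failure is not caused by non-uniqueness of solutions. In (i), every solution from the stated initial point fails. Moreover, all coordinates of the solutions in Claims 3 and 4 are positive for $t>0$. Indeed, at a zero of $y_i$ we would have $\dot y_i=0$, so all its parents in $S$ would vanish too, and hence so would $y$. Our functions are locally Lipschitz away from zero. The reflected solution on $2m$ vertices is therefore the only solution through its state at $t=1$ in forward time.*

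## 5. Conclusion

Without monotonicity, finite-time stability of the scalar loop does not imply finite-time consensus, and neither does success on all networks up to a given size. For sign-preserving Hölder protocols we have found the exact integrability exponent for $n$-agent networks with a spanning tree, for strongly connected $n$-agent networks, and for each single-leader network. The counterexamples need infinitely many dips, and Proposition 1 gives a condition that excludes them on networks of every size.

For an individual graph in which only the root component attains $m(\mathcal G)$, Theorem 1 gives an upper bound on the critical exponent. This bound is attained on paths with unit weights. Its exact value for a general such graph remains open.
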